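# FedLDT: Learning the Local Drift Provably Beats Limiting It

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning with non-iid data, local training pulls each client's model away from the global model. Most methods limit this drift. FedDC proposed to learn it instead, and to restrict only the part not yet learned. We determine the deterministic round complexity of both strategies for convex Lipschitz losses, up to subpolynomial factors. Let $\zeta$ be the gradient heterogeneity, $D$ the distance to an optimum, $\epsilon$ the accuracy and $r$ the permitted radius. Whenever it beats the subgradient method, the best protocol that limits the drift needs
$$\frac{\zeta D}{\epsilon}+\Big(\frac Dr\Big)^{2/3}+\sqrt{\frac{\zeta D}{\epsilon}\cdot\frac Dr}$$
rounds. Learning the drift removes exactly the last term. Our algorithm, lazy drift tracking (FedLDT), rests on an accelerated method that rarely takes long steps. It also improves the round complexity of distributed randomized smoothing, where no radius is imposed.

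## 1. Introduction

Federated learning (FL) trains one model on data that stays with many clients. In FedAvg [15], the clients train locally and a server averages the results. When the data are non-iid, the local models $\theta_i$ move away from the global model $w$ in different directions. This local drift is widely regarded as the main obstacle to fast and accurate training.

The usual remedy keeps $\|\theta_i-w\|$ small, by a proximal term as in FedProx [13] or by corrected gradients as in Scaffold [11]. In FedDC, Gao *et al.* [8] argue that this hinders local training. They give each client a drift variable $h_i$ and penalize only $\|\theta_i+h_i-w\|$. Their thesis is that a learned gap is preferable to a limited one, and they support it with experiments. A comparison of particular algorithms cannot settle the thesis, since a better algorithm of the first kind might always exist.

We compare the best protocols of each kind under the same radius $r$. Every protocol pays once for heterogeneity and once for the radius. A protocol that limits the drift also pays for their interaction, regardless of its bandwidth, memory and local computation. A protocol that learns the drift pays only the sum. Writing $H=\zeta D/\epsilon$, at radius $r=D/H^{3/2}$ the first kind needs order $H^{5/4}$ rounds. The second needs about $H$ rounds, which is optimal even with unrestricted local training.

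## 2. Related Work

Drift correction has been analyzed for many individual algorithms, including Scaffold [11, 20], FedDyn [1] and FedRed [10]. Wang [21] studies the bias that local updates incur in exchange for speed. For $G$-Lipschitz convex losses and unrestricted local training, the optimal number of rounds is of order $GD/\epsilon$ [2, 12, 19]. Our use of Moreau envelopes follows Woodworth and Srebro [23] and pFedMe [6]. *These results do not say how far the local models must move in order to save rounds.*

For a single function that can be minimized over balls of radius $r$, Carmon *et al.* [4] showed that about $(D/r)^{2/3}$ calls are necessary and sufficient. They build on Monteiro and Svaiter [16] and Nemirovski [17]. Thus the first two terms in our bounds are essentially known in isolation. Our recursion nests accelerated proximal point steps [9, 14] and uses a movement bound of the kind in [16]. Our application to randomized smoothing [7, 19] uses the local simulation idea of Bubeck *et al.* [3], with the estimator of [5]. *What is new here is that the interaction term is unavoidable when the drift is limited, and that it disappears when the drift is learned.*

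## 3. Local Drift under a Radius Budget

There are $N$ clients with losses $L_i:\mathbb R^d\to\mathbb R$, and $L=\frac1N\sum_iL_i$. Training starts at $0$, and all clients participate. The goal is a point $\hat w$ with $L(\hat w)\le\min L+\epsilon$.

**A1: Convex Lipschitz losses.** Each $L_i$ is convex and $G$-Lipschitz.

**A2: Heterogeneity.** Each $L_i-L$ is $\zeta$-Lipschitz, where $0\le\zeta\le2G$. For differentiable losses this means $\|\nabla L_i-\nabla L\|\le\zeta$. The value $\zeta=2G$ imposes no restriction.

**A3: Bounded optimum.** $L$ has a minimizer $w^*$ with $\|w^*\|\le D$.

**D1: Rounds.** At the start of a round, the global model $w$ and the drift variables $h_i$ are fixed from the earlier rounds. Client $i$ may then access its loss only on the ball
$$\{\theta:\ \|\theta+h_i-w\|\le r\}.$$
It may make any finite number of adaptive queries of two types:

- A *gradient query* returns the value and the least-norm subgradient of $L_i$ at a point of the ball.
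- A *training query* returns the minimizer over the ball of $L_i(\theta)+\frac a2\|\theta-c\|^2$, for any chosen $a>0$ and $c$.

The parties then exchange arbitrary messages.

**D2: Limiting and learning.** A *limiting* protocol always has $h_i=0$, although it may keep control variates and any other state. A *learning* protocol chooses the $h_i$ freely.

**D3: Zero-respecting protocols** [22]. Every chosen vector, including the output, is supported on coordinates that were nonzero in some answer from an earlier round. A client's queries may also use coordinates from its own earlier answers in the current round.

We use the ratios
$$E=\frac{GD}{\epsilon}\ge16,\qquad H=\frac{\zeta D}{\epsilon},\qquad V=\frac Dr\ge1.$$
The symbol $\Gamma$ denotes a factor $\exp(O(\sqrt{\ln E}\,\ln\ln E))=E^{o(1)}$, possibly different at each occurrence. Let $R_{\rm limit}$ and $R_{\rm learn}$ be the least numbers of rounds in which a deterministic zero-respecting protocol of each kind succeeds on all instances, for all $N$ and $d$.

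**Theorem 1: Round complexity of the two strategies.** *Define*
$$\mathcal R_{\rm limit}=\min\{E^2,\ H+V^{2/3}+\sqrt{HV}\},\qquad \mathcal R_{\rm learn}=\min\{E^2,\ H+V^{2/3}\}.$$
*For a universal constant $c_0>0$,*
$$c_0\mathcal R_{\rm limit}\le R_{\rm limit}\le\Gamma\,\mathcal R_{\rm limit},\qquad c_0\mathcal R_{\rm learn}\le R_{\rm learn}\le\Gamma\,\mathcal R_{\rm learn}.$$

The cap $E^2$ is the cost of the subgradient method. Table 1 lists the regimes.

*Table 1. Optimal rounds for $H\ge1$, up to the factor $\Gamma$.*

| Radius | Limiting | Learning |
|---|---|---|
| $r\ge D/H$ | $H$ | $H$ |
| $D/H^{3/2}\le r\le D/H$ | $\sqrt{HV}$ | $H$ |
| $D/H^{3}\le r\le D/H^{3/2}$ | $\sqrt{HV}$ | $V^{2/3}$ |
| $r\le D/H^{3}$ | $\min\{E^2,V^{2/3}\}$ | $\min\{E^2,V^{2/3}\}$ |

A rough calculation shows why combining known methods is not enough. After the global model moves by $\delta$, a client can update its drift in about $1+(\delta/r)^{2/3}$ rounds. An ordinary accelerated method may take $H$ steps of length $D/H$. Tracking those steps costs $H+H^{1/3}V^{2/3}$ rounds, which is no better than limiting the drift. *The global model must therefore move in a way that keeps the drift cheap to learn.*

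## 4. Proposed Method

### 4.1. Objectives in FedLDT

Fix a penalty $\alpha>0$. For a global model $v$, define
$$\theta_i(v)=\arg\min_\theta\Big\{L_i(\theta)+\frac\alpha2\|\theta-v\|^2\Big\},\qquad h_i(v)=v-\theta_i(v).$$
Let $F(v)$ be the average of the $N$ minimum values, and let $\bar\theta(v)=\frac1N\sum_i\theta_i(v)$. By standard properties of Moreau envelopes, each map $h_i(\cdot)$ is 1-Lipschitz, and $F$ is convex and $\alpha$-smooth with
$$\nabla F(v)=\alpha\,(v-\bar\theta(v)).$$

**Local step.** On receiving a new global model $v'$, client $i$ starts from $v'-h_i(v)$. This point is within $\|v'-v\|$ of $\theta_i(v')$. The client reaches $\theta_i(v')$ with one training query per round, adjusting its drift variable between rounds. It uploads $\theta_i(v')$ and stores $h_i(v')$.

**Global step.** The server averages the uploads to obtain $\nabla F(v')$. It uses these gradients to minimize $F+\frac\lambda2\|\cdot\|^2$, where $\lambda=\epsilon/(2D^2)$. The output is the last average $\bar\theta$.

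### 4.2. Training Process

The server and the clients use the same recursion. Put
$$K=\lceil e^{\sqrt{\ln E}}\rceil,\qquad T=12K,\qquad s=\lceil\log_2T\rceil.$$
Fix a convex function $f$ and a number $\lambda_0>0$, and let $\lambda_j=K^{2j}\lambda_0$. A *task* $(c,y)$ of depth $j$ asks to minimize $f+\frac{\lambda_j}2\|\cdot-c\|^2$ approximately, starting from $y$. Algorithm 1 reduces it to tasks of depth $j+1$, called its children.

> **Algorithm 1: Split$(c,y)$**
>
> Set $x\leftarrow y$. Repeat the following pass $s$ times, then return $x$.
>
> Set $z\leftarrow x$. For $k=0,\dots,T-1$:
>
> 1. $y_k\leftarrow(kx+2z)/(k+2)$.
> 2. $x\leftarrow$ a solution of the child task $\big(K^{-2}c+(1-K^{-2})y_k,\ y_k\big)$.
> 3. $z\leftarrow z-(k+1)(y_k-x)/8$.

The server takes $f=F$ and splits until one gradient solves a task. Client $i$ takes $f=L_i$ and splits until one training query solves a task. Appendix A gives the exact stopping rules.

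### 4.3. Convergence of FedLDT

The server's method is nearly optimal in two senses at once: it uses few gradients, and almost all of its steps are very short.

**Theorem 2: Lazy acceleration.** *Let $F$ be convex and $\alpha$-smooth, let $1\le n\le E^3$, and let $\lambda=\alpha/n^2$. Suppose the minimizer $p$ of $F+\frac\lambda2\|\cdot\|^2$ has $\|p\|\le3D$. There is a method that queries $\nabla F$ at $v^1=0,v^2,\dots,v^{S-1}$ and outputs $v^S$, with*
$$\|v^S-p\|\le\frac Dn,\qquad S\le\Gamma n,\qquad\sum_{t<S}\|v^{t+1}-v^t\|^{2/3}\le\Gamma D^{2/3}.$$
*It tolerates gradient errors of norm $\alpha DE^{-C}$, for a universal constant $C$.*

The last sum controls the clients' total tracking cost. This gives the upper bounds in Theorem 1. It also gives a result in a standard model with no radius constraint and no sequential local steps.

**Theorem 3: One batch per round.** *Assume A1–A3 and $d\le E^4$. Suppose that in each round a client may only evaluate subgradients at one batch of $\mathrm{poly}(N,E)$ points, chosen at the start of the round. A randomized protocol reaches accuracy $\epsilon$ with probability at least $0.99$ in*
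$$\Gamma\,(H+d^{1/3}E^{2/3})$$
*rounds. Only $\Gamma(1+H)$ of these rounds involve communication, with one vector per client in each direction.*

To our knowledge, the best earlier bound with one batch and one vector per round is $O(\min\{d^{1/4}E,\ E^2,\ d\ln E\})$. Its terms come from distributed randomized smoothing [7, 19], the subgradient method and cutting planes. Under arbitrary heterogeneity, Theorem 3 is polynomially better whenever $d=E^a$ with $1<a<4$. In that range it matches the centralized parallel depth of [3] up to $\Gamma$.

### 4.4. Discussion

Theorem 1 concerns two classes of protocols. It does not claim that the published FedDC attains the better rate. FedDC restarts local training at $w$ and accumulates local updates in $h_i$. FedLDT starts at $w-h_i$ and restores $h_i=w-\theta_i$, the relation that Gao *et al.* identify as ideal.

The theorem also shows that some drift is necessary. Suppose a deterministic zero-respecting protocol succeeds in $R<c_0E^2$ rounds and keeps all local models within $r\le D$ of the global model. Then
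$$\epsilon\, r\,R^2\ \ge\ c_0^2\,\zeta D^2.$$

## 5. Lower Bounds

### 5.1. Hard Losses

Let $W\ge4$ be a power of two and $N=W-1$. Let $\chi_1,\dots,\chi_N\in\{\pm1\}^W$ be the nonconstant rows of the Sylvester–Hadamard matrix. They are orthogonal to each other and to the all-ones vector $\mathbf 1$.

A *lock* is a vector $x=(x_0,\dots,x_m)$ with levels $x_j\in\mathbb R^W$. The signs of $\chi_i$ divide each level into a positive half and a negative half. For $l=0,\dots,m+1$, *block $l$ of client $i$* consists of the negative half of level $l-1$ and the positive half of level $l$. Nonexistent levels are omitted.

Let $Z_i$ be the subspace of vectors that are constant on every block of client $i$. Define
$$\phi_i(x)=\operatorname{dist}(x,Z_i)-\frac{\langle x_0,\mathbf 1\rangle}{4\sqrt{mW}}.$$
This function is convex and 2-Lipschitz, and $\phi_i(0)=0$.

A model $\theta$ consists of $M$ locks $\theta^{(1)},\dots,\theta^{(M)}$. Client $i$ holds the first $M_i\le M$ of them:
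$$L_i(\theta)=\frac\zeta4\max\Big\{-b,\ \max_{1\le k\le M_i}\big[\phi_i(\theta^{(k)})-5r(k-1)\big]\Big\},\qquad b=\frac{D}{6m\sqrt M}.\tag{1}$$

### 5.2. Results and Analysis

**The cost of a common center.** Each round reveals at most one more level of a lock. A client sees past that lock only if its ball is centered where its own $\phi_i$ is negative. Until the last level is revealed, no point has this property for two clients. Appendix B turns this into a lower bound of $(M-1)m$ rounds. With $M\approx V/H$ and $m\approx H/\sqrt M$, this is of order $\sqrt{HV}$.

**Three clients suffice for symmetric protocols.** The general proof uses many clients. If a protocol commutes with relabeling the clients and the coordinates, one fixed instance with three clients gives the same bound. This covers the usual FL algorithms with full participation and exact gradients.

**Smoothness does not help.** For $4H\le V\le10^{-4}H^3$, the bound persists for $\beta$-smooth losses with $\beta=\zeta/(2r)$. It then reads $\Omega(\sqrt{\beta D^2/\epsilon})$. In this range, a limiting protocol does no better than accelerated gradient descent without local training.

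## 6. Conclusion

We determined the deterministic round complexity of limiting the local drift and of learning it, up to a subpolynomial factor. Learning the drift makes the costs of heterogeneity and of restricted local training additive, which proves a precise form of the thesis behind FedDC. The results assume convex losses and full participation. We have not proved the $\sqrt{HV}$ lower bound for general randomized protocols, and we do not know whether $\Gamma$ can be reduced to logarithmic factors.

## References

[1] D. A. E. Acar et al. Federated learning based on dynamic regularization. ICLR, 2021.

[2] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[3] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.

[4] Y. Carmon et al. Acceleration with a ball optimization oracle. NeurIPS, 2020.

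[5] Y. Carmon et al. ReSQueing parallel and private stochastic convex optimization. FOCS, 2023.

[6] C. T. Dinh, N. H. Tran, and T. D. Nguyen. Personalized federated learning with Moreau envelopes. NeurIPS, 2020.

[7] J. Duchi, P. Bartlett, and M. Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optim., 2012.

[8] L. Gao, H. Fu, L. Li, Y. Chen, M. Xu, and C.-Z. Xu. FedDC: Federated learning with non-IID data via local drift decoupling and correction. CVPR, 2022.

[9] O. Güler. New proximal point algorithms for convex minimization. SIAM J. Optim., 1992.

[10] X. Jiang, A. Rodomanov, and S. U. Stich. Federated optimization with doubly regularized drift correction. ICML, 2024.

[11] S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

[12] G. Lan, S. Lee, and Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. Math. Program., 2020.

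[13] T. Li et al. Federated optimization in heterogeneous networks. MLSys, 2020.

[14] H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.

[15] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[16] R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim., 2013.

[17] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.

[18] A. Rakhlin, O. Shamir, and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. ICML, 2012.

[19] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. NeurIPS, 2018.

[20] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

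[21] M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.

[22] B. Woodworth, K. K. Patel, and N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. NeurIPS, 2020.

[23] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

## A. Appendix: Convergence Proof of FedLDT

Put $\Lambda=14s$, and note that $K\ge4$. If $J=O(\sqrt{\ln E})$, then $K^{O(1)}\Lambda^{O(J)}\le\Gamma$ and $T^J=E^{O(1)}$.

Fix $\nu_0>0$ and let $\nu_j=T^{-3j}\nu_0$. For a task $(c,y)$ of depth $j$, write $\Phi$ for its objective and $p$ for its minimizer. Its *radius* is
$$\rho=\max\{\|y-p\|,\nu_j\}.$$
A *solution* is any point within $\rho/T$ of $p$. The algorithm does not need to know $\rho$.

### A.1. Splitting a Task

**Lemma 1.** *If its children are solved, Algorithm 1 returns a solution. Every child starts within $4\rho$ of $p$, and this bound uses only the solutions of earlier children. The radii $\rho'$ of the $sT$ children satisfy*
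$$\sum(\rho')^{2/3}\le\Lambda\rho^{2/3}.$$

**Proof for Lemma 1.** Let $\kappa=(K^2-1)\lambda_j$. Up to a constant, the child starting at $y_k$ has objective $\Phi+\frac\kappa2\|\cdot-y_k\|^2$. Call its minimizer $P(y_k)$, and define
$$\Psi(u)=\frac1\kappa\min_x\Big\{\Phi(x)-\Phi(p)+\frac\kappa2\|x-u\|^2\Big\}.$$
The function $\Psi$ is convex and 1-smooth, with $\nabla\Psi(u)=u-P(u)$ and $\Psi(p)=0$. The map $P$ is 1-Lipschitz and fixes $p$. Strong convexity of $\Phi$ gives
$$\Psi(u)\ge\frac{\|u-p\|^2}{2K^2}.\tag{2}$$

Consider pass $l\in\{0,\dots,s-1\}$, with iterates $x_k,y_k,z_k$. Assume inductively that $\|x_0-p\|\le B:=2^{-l}\rho$. Since $B\ge\rho/T$, we have $\nu:=\nu_{j+1}\le B/T^2$.

Let $g_k=\nabla\Psi(y_k)$. The $k$-th child has radius $\rho_k=\max\{\|g_k\|,\nu\}$. Hence
$$x_{k+1}=y_k-g_k-e_k,\qquad z_{k+1}=z_k-a_k(g_k+e_k),\qquad\|e_k\|\le\rho_k/T,$$
where $a_k=(k+1)/8$. Put $A_k=k(k+1)/16$. Then
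$$A_{k+1}=A_k+a_k,\qquad A_{k+1}y_k=A_kx_k+a_kz_k,\qquad a_k^2\le A_{k+1}/4.$$

Define $U_k=A_k\Psi(x_k)+\frac12\|z_k-p\|^2$. Smoothness, convexity and expansion of the square give, respectively,
$$\begin{aligned}
\Psi(x_{k+1})&\le\Psi(y_k)-\tfrac12\|g_k\|^2+\tfrac12\|e_k\|^2,\\
A_{k+1}\Psi(y_k)&\le A_k\Psi(x_k)+a_k\langle g_k,z_k-p\rangle,\\
\tfrac12\|z_{k+1}-p\|^2&\le\tfrac12\|z_k-p\|^2-a_k\langle g_k,z_k-p\rangle+a_k\|e_k\|\sqrt{2U_k}+a_k^2(\|g_k\|^2+\|e_k\|^2).
\end{aligned}$$
Multiply the first inequality by $A_{k+1}$ and add the other two. Using $a_k\|e_k\|\sqrt{2U_k}\le U_k/(2T)+Ta_k^2\|e_k\|^2$, we get
$$\begin{aligned}
U_{k+1}&\le\Big(1+\frac1{2T}\Big)U_k-\frac{A_{k+1}}4\big(\|g_k\|^2-(T+3)\|e_k\|^2\big)\\
&\le\Big(1+\frac1{2T}\Big)U_k-\frac{A_{k+1}}8\rho_k^2+\frac{A_{k+1}}4\nu^2.
\end{aligned}$$
The second line uses $\|g_k\|^2\ge\rho_k^2-\nu^2$ and $(T+3)/T^2\le\frac12$. The terms containing $\nu^2$ sum to at most $T^3\nu^2/32\le B^2/32$. Since $U_0\le B^2/2$, for every $k\le T$,
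$$U_k+\frac18\sum_{t<k}A_{t+1}\rho_t^2\le\sqrt e\,\Big(\frac12+\frac1{32}\Big)B^2\le B^2.\tag{3}$$

*Accuracy.* By (2) and (3), $\|x_T-p\|^2\le32K^2B^2/T^2\le B^2/4$. This continues the induction. After $s$ passes the error is at most $\rho/T$.

*Starting points.* Let $B_k=\sqrt2B(1+1/T)^k$, which is at most $4B$ for $k\le T$. By (3), $\|z_k-p\|\le B_k$. If $\|x_k-p\|\le B_k$, then $\|y_k-p\|$, $\|P(y_k)-p\|$ and $\rho_k$ are all at most $B_k$. Thus $\|x_{k+1}-p\|\le B_{k+1}$. By induction, $\|y_k-p\|\le4\rho$.

*Radii.* By (3), $\sum_k(k+1)^2\rho_k^2\le128B^2$. Hölder's inequality gives
$$\sum_{k<T}\rho_k^{2/3}\le(128B^2)^{1/3}\Big(\sum_{k<T}\frac1{k+1}\Big)^{2/3}\le5.1\,s\,B^{2/3}.$$
Summing over the passes proves the claim, because $5.1/(1-2^{-2/3})<14$. ∎

### A.2. The Global Trajectory

**Proof for Theorem 2.** Take $f=F$, $\lambda_0=\lambda$ and $\nu_0=D/n$. Let $J$ be the least integer with $K^{2J}\ge2Tn^2$. Then $J=O(\sqrt{\ln E})$ and $K^J\le K\sqrt{2T}\,n$.

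Split every task of depth less than $J$. For a task $(c,y)$ of depth $J$, query the gradient at $y$ and return $c-\nabla F(y)/\lambda_J$. The exact minimizer $p'$ satisfies $p'=c-\nabla F(p')/\lambda_J$. Even with a gradient error of norm $\alpha\nu_J$, the returned point is therefore within
$$\frac\alpha{\lambda_J}\big(\|y-p'\|+\nu_J\big)\le\frac\rho T$$
of $p'$. We have $\nu_J\ge DE^{-C}$ for a universal $C$. By Lemma 1, all tasks are solved.

Solve the depth-0 task with $c=0$ a total of $J$ times. Start first from $0$, and afterwards from the previous solution. All these roots have radius at most $3D$. The final error is at most $\max\{3DT^{-J},\nu_0\}=D/n$. The number of gradient queries is
$$J(sT)^J\le J\Lambda^JK^J\le\Gamma n.$$

To bound the movement, traverse each tree of tasks depth first, visiting the starting points and returning to the root. Then move to the start of the next root, or finally to the output. The sequence $v^1,\dots,v^S$ is a subsequence of this walk. Since $t\mapsto t^{2/3}$ is increasing and subadditive, it suffices to bound the corresponding sum for the walk.

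Each tree edge is used twice, and its length is at most five times the parent's radius. Each of the other $J$ moves has length at most $6D$. By Lemma 1, the sum of $\rho^{2/3}$ over depth $j$ of one tree is at most $\Lambda^j(3D)^{2/3}$. The total is at most
$$J\Big(2sT\sum_{j<J}\Lambda^j(15D)^{2/3}+(6D)^{2/3}\Big)\le\Gamma D^{2/3}.\qquad∎$$

### A.3. Tracking the Drift

**Lemma 2.** *Let $\alpha\ge\epsilon/(2D^2)$ and $V\le E^3$. Suppose client $i$ knows a point within $\delta\le DE^{O(1)}$ of $\theta_i(v)$. It can compute $\theta_i(v)$ in at most $1+\Gamma(\delta/r)^{2/3}$ rounds, with one training query per round. If each answer is accurate only to distance $\xi\le DE^{-C}$, for a large enough constant $C$, the same bound holds and the output is within $\xi$ of $\theta_i(v)$.*

This is a version of the ball acceleration of [4]. We derive it from Lemma 1.

**Proof for Lemma 2.** Take $f=L_i$, $\lambda_0=\alpha$ and $\nu_0=r/8$. For a task $(c,y)$, first minimize its objective over the ball of radius $r$ around $y$. Accept the answer if it is within $r/2$ of $y$. Otherwise split the task. Repeat the depth-0 task with $c=v$, starting from its previous solution, until it is accepted without splitting.

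*Depth.* Optimality of $p$ gives $\lambda_j\|p-c\|\le G$. At $y_k$, a child's objective has the same subgradients as $\Phi$. By Lemma 1, their norm is at most
$$G+\lambda_j\|y_k-c\|\le2G+4\lambda_j\rho.$$
Strong convexity and $\lambda_{j+1}\nu_{j+1}\le\lambda_j\rho$ now give
$$\lambda_{j+1}\rho'+G\le4(\lambda_j\rho+G).$$
Since $K\ge4$ and $G/\alpha\le2ED$, a task of depth $j$ has radius at most $K^{-j}(\delta+r+2ED)$. This is below $r/4$ at some depth $J'=O(\sqrt{\ln E})$. Choose $C$ so that $\xi\le\nu_{J'}/T$.

*Correctness.* If an answer is accepted, the exact minimizer over the ball is an interior point and hence equals $p$. The answer is then within $\xi\le\rho/T$ of $p$. Conversely, every task with $\|y-p\|<r/4$ is accepted. Thus the recursion stops by depth $J'$. Backward induction on the depth, treating children in order, shows that all tasks are solved.

*Rounds.* Every split task has radius at least $r/4$. By Lemma 1, a tree with root radius $\rho_0$ contains at most $\sum_{j<J'}\Lambda^j(4\rho_0/r)^{2/3}$ split tasks. Each has $sT$ children, so a root that is split costs at most $\Gamma(\rho_0/r)^{2/3}$ rounds. For such a root, $\rho_0=\|y-p\|$, and the next root starts at least $T$ times closer. Sum the geometric series and add the final round. ∎

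### A.4. Round Complexity

We need two facts about proximal points.

First, suppose two convex functions differ by an $\ell$-Lipschitz function. Let $q,q'$ be their proximal points at $v$ with penalty $\alpha$. Adding the two strong convexity inequalities gives $\alpha\|q-q'\|^2\le\ell\|q-q'\|$, so
$$\|q-q'\|\le\ell/\alpha.\tag{4}$$

Second,
$$L(\bar\theta(v))-\frac{\zeta^2}{2\alpha}\le F(v)\le L(v).\tag{5}$$
The upper bound is immediate. For the lower bound, A2, convexity of $L$ and $\sum_i(L_i-L)=0$ give
$$\frac1N\sum_iL_i(\theta_i)\ge L(\bar\theta)-\frac\zeta N\sum_i\|\theta_i-\bar\theta\|.$$
Now use $\sum_i\|\theta_i-v\|^2\ge\sum_i\|\theta_i-\bar\theta\|^2$ and $\frac\alpha2t^2-\zeta t\ge-\frac{\zeta^2}{2\alpha}$.

**Proof for the upper bounds in Theorem 1.** The subgradient method is a limiting protocol with $\lceil E^2\rceil$ rounds. It remains to prove the other branch of each minimum, and we may assume $V\le E^3$. For later use, we weaken A3 to $\|w^*\|\le D$ and $L(w^*)\le\inf L+\epsilon$.

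Let $\lambda=\epsilon/(2D^2)$, $\alpha\ge\max\{\lambda,2\zeta^2/\epsilon\}$ and $n=\sqrt{\alpha/\lambda}$. Both choices of $\alpha$ below have $n\le E^3$. Let $p$ minimize $\Phi=F+\frac\lambda2\|\cdot\|^2$. By (5),
$$\Phi(p)\le L(w^*)+\epsilon/4,\qquad F(p)\ge L(w^*)-5\epsilon/4.$$
Hence $\|p\|^2\le6D^2$, and Theorem 2 applies. As $\Phi$ is $2\alpha$-smooth, $\Phi(v^S)-\Phi(p)\le\alpha D^2/n^2=\epsilon/2$. By (5) again,
$$L(\bar\theta(v^S))\le\Phi(v^S)+\epsilon/4\le L(w^*)+\epsilon.$$

We next count the rounds. The proximal point $q$ of $L$ at $0$ satisfies $\|q\|^2\le D^2+2\epsilon/\alpha\le5D^2$. Since $\alpha\ge\zeta/D$, (4) gives $\|\theta_i(0)\|\le4D$. At each later point $v^{t+1}$, every client starts within $\|v^{t+1}-v^t\|$ of its target. By Lemma 2 and Theorem 2, the total is at most
$$S+\Gamma(4V)^{2/3}+\Gamma\sum_{t<S}\Big(\frac{\|v^{t+1}-v^t\|}r\Big)^{2/3}\le\Gamma\,(n+V^{2/3}).\tag{6}$$

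*Learning.* Choose $\alpha=\max\{\lambda,2\zeta^2/\epsilon\}$. Then $n=\max\{1,2H\}$.

*Limiting.* Choose $\alpha=\max\{\lambda,2\zeta^2/\epsilon,2\zeta/r\}$. Then $n=\max\{1,2H,2\sqrt{HV}\}$. The server sends $v^t$ as an auxiliary vector. Only client 1 runs Lemma 2, and in each round the global model is set to the center that this client needs. By (4), $\|\theta_i(v^t)-\theta_1(v^t)\|\le2\zeta/\alpha\le r$. One more round with $w=\theta_1(v^t)$ therefore gives every client its exact $\theta_i(v^t)$. This adds $S$ rounds to (6).

In both protocols, all chosen vectors are linear combinations of answers, so D3 holds. ∎

**Proof for Theorem 3.** Put $r=\epsilon/(G\sqrt d)$, so that $V=E\sqrt d\le E^3$. Define
$$\tilde L_i(x)=\mathbb E\,L_i(x+\omega),\qquad\omega\sim\mathcal N(0,r^2I).$$
These losses satisfy A1 and A2. Since $L\le\tilde L\le L+\epsilon$, they also satisfy the weakened A3. Run the learning protocol on them, simulating each training query with one batch as follows.

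For a task $(c,y)$, draw $Q$ independent copies of $\omega$ and query a subgradient $g$ of $L_i$ at each point $y+\omega$. For $\|x-y\|\le r$, a Gaussian change of measure shows that
$$\exp\Big(\frac{2\langle x-y,\omega\rangle-\|x-y\|^2}{2r^2}\Big)\,g$$
has mean $\nabla\tilde L_i(x)$ and second moment at most $G^2e^{\|x-y\|^2/r^2}\le eG^2$. Use these samples one at a time in projected SGD on the ball. This needs no further queries.

Including the quadratic term, the stochastic gradients have second moment at most $\hat G^2$, where $\hat G=3G+\lambda_j(r+\rho)$. For a $\lambda_j$-strongly convex objective, projected SGD with steps $1/(\lambda_jt)$ has mean squared distance at most $4\hat G^2/(\lambda_j^2Q)$ from the constrained minimizer at iterate $Q$ [18, Lemma 1]. Here $\hat G/\lambda_j\le DE^{O(1)}$.

Take $\xi=DE^{-C}$ with $C$ large, and $Q=NE^{O(1)}$. Markov's inequality and a union bound show that all $NE^{O(1)}$ answers are $\xi$-accurate with probability at least $0.99$. Lemma 2 and Theorem 2 tolerate these errors. Each starting distance grows by at most $\xi\le r$, so (6) still holds, with $V^{2/3}=d^{1/3}E^{2/3}$.

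Communication occurs only at the $S\le\Gamma(1+H)$ global points. The output has error at most $2\epsilon+G\xi\le3\epsilon$ for $L$. Replacing $\epsilon$ by $\epsilon/3$ finishes the proof. ∎

## B. Appendix: Proof of the Lower Bounds

### B.1. Properties of a Lock

Each loss in (1) is $\zeta/2$-Lipschitz, so A1 and A2 hold. Let $w^*$ be the positive constant vector of norm $D$. On each lock,
$$\phi_i(w^{*(k)})=-\frac D{4\sqrt{Mm(m+1)}}\le-b.$$
Thus $w^*$ minimizes every $L_i$, with value $-\zeta b/4$.

**Lemma 3.** *If $x_m=0$ and $i\ne i'$, then $\phi_i(x)+\phi_{i'}(x)\ge0$.*

**Proof for Lemma 3.** Put
$$\mu_j=\frac{\langle x_j,\mathbf 1\rangle}{\sqrt W},\qquad u_j=\frac{\langle x_j,\chi_i\rangle}{\sqrt W},\qquad\Delta_i=\operatorname{dist}(x,Z_i).$$
The copies of $\chi_i/\sqrt W$ on the different levels are orthonormal. They are orthogonal to $Z_{i'}$, because $\chi_i$ is orthogonal to $\mathbf 1\pm\chi_{i'}$. Hence $\|u\|\le\Delta_{i'}$.

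For $1\le l\le m$, let $q_l$ be supported on block $l$ of client $i$, with entries $W^{-1/2}$ on level $l-1$ and $-W^{-1/2}$ on level $l$. These vectors are orthonormal and orthogonal to $Z_i$. They satisfy
$$\tfrac12(\mu_{l-1}-\mu_l)=\langle q_l,x\rangle+\tfrac12(u_{l-1}+u_l).$$
Taking Euclidean norms over $l$ gives
$$\Big(\sum_{l=1}^m(\mu_{l-1}-\mu_l)^2\Big)^{1/2}\le2(\Delta_i+\Delta_{i'}).$$
Since $\mu_m=0$, Cauchy–Schwarz yields $\mu_0\le2\sqrt m\,(\Delta_i+\Delta_{i'})$. This is the claim. ∎

**Lemma 4.** *Consider a loss of the form (1) that contains no lock after lock $k$. Let $0\le j<m$. Suppose all answers from earlier rounds are supported on the first $k-1$ locks and levels $0,\dots,j$ of lock $k$. Then the client's answers in this round add only coordinates from level $j+1$ of lock $k$.*

**Proof for Lemma 4.** Let $I$ consist of the stated coordinates and the client's positive half of level $j+1$. Within lock $k$, the set $I$ is a union of the client's blocks and contains level 0. The loss is therefore invariant under negating all coordinates outside $I$.

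If a query and the center of its ball are supported on $I$, this reflection fixes both. The least-norm subgradient and the minimizer in a training query are unique, so the reflection also fixes the answer. Thus the answer is supported on $I$. Induction over the client's queries, using D3, proves the lemma. ∎

### B.2. Proof for the Lower Bounds in Theorem 1

At least one round is necessary, since $\epsilon<GD$. We prove the three terms separately. The first two adapt the standard arguments of [2] and [4, 17], and they hold for both kinds of protocol.

**The term $H$.** Take $W=4$ and $M=M_i=1$. By Lemma 4, after fewer than $m$ rounds the output vanishes on level $m$. Lemma 3 gives $L(\hat w)\ge0$, so the error is at least $\zeta b/4=\zeta D/(24m)$. Hence $R\ge m$ for every integer $1\le m<H/24$.

**The term $\min\{E^2,V^{2/3}\}$.** Give every client the loss
$$G\max\Big\{-\frac D{\sqrt M},\ \max_{k\le M}\big[-x_k-3r(k-1)\big]\Big\},\qquad x\in\mathbb R^M.$$
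It is minimized by the positive constant vector of norm $D$. Suppose a ball's center is supported on the first $k-1$ coordinates. On that ball, piece $k$ strictly exceeds all later pieces. By induction, the answers in round $k$ involve only the first $k$ coordinates.

After fewer than $M$ rounds, the error is thus at least $G(D/\sqrt M-3rM)$. This exceeds $\epsilon$ if $6M^{3/2}\le V$ and $M<E^2/4$.

**The term $\sqrt{HV}$.** If $V<2H$ or $V>10^{-4}H^3$, then $\sqrt{HV}=O(H+V^{2/3})$, and the first two bounds suffice. Otherwise set
$$M=\lfloor V/H\rfloor\ge2,\qquad m=\Big\lfloor\frac H{100\sqrt M}\Big\rfloor\ge1,$$
and choose $W$ so that $N\ge2Mm$. These parameters satisfy
$$5rM\le\frac b2,\qquad\frac{\zeta b}{16}>\epsilon,\qquad(M-1)m\ge\frac{\sqrt{HV}}{600}.\tag{7}$$

Fix a deterministic limiting protocol that uses at most $(M-1)m$ rounds. We choose the numbers $M_i$ as it runs. Initially $M_i=M$ for all $i$. Write $L_i^{[k]}$ for the loss (1) with all locks after lock $k$ removed.

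Consider round $(k-1)m+j+1$, where $1\le k<M$ and $0\le j<m$. We maintain the invariant that all earlier answers are supported on the first $k-1$ locks and levels $0,\dots,j$ of lock $k$.

The global model $w$ then vanishes on level $m$ of lock $k$. By Lemma 3, at most one client has $\phi_i(w^{(k)})<0$. If there is such a client and it still has $M_i=M$, we *retire* it by setting $M_i=k$ permanently. We answer all queries of this round using the losses $L_i^{[k]}$. Lemma 4 preserves the invariant.

These answers agree with the final losses. For a client retired in this round or earlier, $L_i=L_i^{[k]}$. Every other client has $\phi_i(w^{(k)})\ge0$, and its final $M_i$ is at least $k$. Moreover, $w^{(l)}=0$ for $l>k$. For $\|\theta-w\|\le r$, the Lipschitz bound therefore gives
$$\phi_i(\theta^{(k)})\ge-2r,\qquad\phi_i(\theta^{(l)})\le2r\quad(l>k).$$
Consecutive pieces in (1) are offset by $5r$. Thus $L_i=L_i^{[k]}$ on a neighborhood of the ball, and both types of query receive correct answers.

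The output vanishes on lock $M$. At most one client is retired per round, so at least $N/2$ clients keep $M_i=M$. Each of them has
$$L_i(\hat w)-\min L_i\ge\frac\zeta4\big(b-5r(M-1)\big)\ge\frac{\zeta b}8.$$
All clients share the minimizer $w^*$. By (7), $L(\hat w)-\min L\ge\zeta b/16>\epsilon$. Therefore $R_{\rm limit}>\sqrt{HV}/600$. ∎

### B.3. Symmetric Protocols and Smooth Losses

**Symmetric protocols.** Take $W=4$ and $M_i=M$ for all three clients. Index the coordinates of a level by $a\in\mathbb F_2^2$ and the clients by nonzero $i\in\mathbb F_2^2$, so that $\chi_i(a)=(-1)^{i\cdot a}$.

Apply an invertible linear map to the coordinate labels and its inverse transpose to the client labels. This preserves the instance, and these maps act transitively on the clients. For a protocol that commutes with relabeling, the three values $\phi_i(w^{(k)})$ are therefore equal. By Lemma 3 they are nonnegative. No client is ever retired, and the argument above applies.

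**Smooth losses.** Use the construction with $2r$ in place of $r$. Replace each loss by its Moreau envelope with penalty $\beta=\zeta/(2r)$. The envelope is $\beta$-smooth. It retains the Lipschitz bound, the symmetries, the minimizers and the minimum value.

Proximal points move by at most $r$. Near the ball of radius $r$ around $w$, the envelopes of $L_i$ and $L_i^{[k]}$ therefore agree. Values decrease by at most $\zeta r/4$, so each unretired client has final error at least
$$\frac\zeta4\big(b-10r(M-1)-r\big)\ge\frac{\zeta b}8.$$
The lower bound holds with $V/2$ in place of $V$. Finally, $\sqrt{HV/2}=\sqrt{\beta D^2/\epsilon}$. ∎
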